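\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Multi-Step Gradient Codes:\\ How Much Speed Can Redundancy Buy?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed gradient methods store each data block at several workers in order to tolerate stragglers. We determine how much this redundancy can also reduce the number of communication epochs. For least squares we find the exact minimax error, in the limit of large dimension $d$, for every placement of the blocks and every pattern of failures, delays and partial work. The optimum is over all protocols that send $d^{1+o(1)}$ bits, with arbitrary nonlinear messages and unlimited local computation. If each of $N$ workers stores a fraction $\mu$ of the data and $s$ of them may straggle, one epoch can do the work of $k$ Chebyshev iterations only if $N\mu^k\ge s+1$. The case $k=1$ is the gradient coding bound. A code built on projective geometry attains the largest such $k$ with one vector per worker and epoch. For general smooth strongly convex losses we prove the opposite. If $\mu$ is bounded away from one, no placement and no number of workers saves more than a constant factor, even with exponentially long messages.
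\end{abstract}

\section{Introduction}

Large learning problems are commonly solved by dividing the data among workers that report to a master node. The computation proceeds in epochs, each ending with a round of communication. Such a system is slowed both by the number of epochs and by \emph{stragglers}, whose reports are late or never arrive.

The standard protection against stragglers is to store every data block at several workers. Gradient coding \cite{TLDK} uses $s+1$ copies of each block to recover one full gradient per epoch despite any $s$ stragglers. Ferdinand and Draper \cite{FD} objected that the duplicated work is then wasted. Their Anytime-Gradients scheme lets each worker take local steps on its blocks for a fixed time and combines whatever was done, with the aim of turning redundancy into faster convergence. Their analysis lets every worker sample from the whole data set. It therefore does not say how large the gain from redundancy can be, or how it depends on the placement.

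Existing converses do not answer this question. Those for gradient codes \cite{TLDK,YA,JM,WLS} concern the recovery of a single gradient. The multi-round bounds for distributed optimization in \cite{AS,LLMY} restrict the iterates to a linear span. Bounds in bits, such as \cite{GLP}, concern data that is partitioned among the workers. Replication creates a further difficulty. Two workers that hold the same block may jointly know the vector to which it should be applied, although neither knows it alone. A converse must rule out every coding scheme that exploits this.

In this work, we answer the question for least squares and for general smooth strongly convex losses. For least squares, any pattern of storage, work and communication has a combinatorial \emph{depth} $D$. We show that its minimax error in high dimension is exactly that of $D$ steps of Chebyshev iteration (Theorem~\ref{thm:depth}). For synchronous epochs we give an optimal code in which each worker sends one vector (Theorem~\ref{thm:code}). We then optimize the placement (Theorem~\ref{thm:storage}). With $N$ workers, storage fraction $\mu$ and $s$ stragglers, an epoch is worth at most
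\begin{equation}\label{eq:law}
\left\lfloor \frac{\log (N/(s+1))}{\log(1/\mu)}\right\rfloor
\end{equation}
iterations, and projective placements attain this value for all $s$ at once. Finally, we show that this gain does not extend to general convex losses, for which the speedup is $O(1/(1-\mu))$ regardless of $N$ (Theorem~\ref{thm:convex}).

\section{Multi-Step Gradient Codes}

We first describe the model and then the proposed code.

\subsection{Problem formulation}
The data consists of $m$ blocks $(A_i,y_i)$, $i\in[m]=\{1,\dots,m\}$. Each $A_i$ has $d$ columns and $d$ rows; any larger number of rows gives the same results. We minimize
\begin{equation}
F(x)=\sum_{i=1}^m\|A_ix-y_i\|^2=\|Ax-y\|^2 .
\end{equation}
Write $H_i=A_i^TA_i$, $h_i=A_i^Ty_i$, $H=\sum_iH_i$ and $h=\sum_ih_i$. Fix $\kappa>1$. An instance is admissible if the eigenvalues of $H$ lie in $[1,\kappa]$ and $\|y\|\le1$. The minimizer is $x^*=H^{-1}h$, and the error of an output $\hat x$ is
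\[
F(\hat x)-F(x^*)=\|A(\hat x-x^*)\|^2 .
\]

\subsection{Data placement}
Worker $v\in[N]$ stores the blocks in a set $B_v\subseteq[m]$ with $|B_v|\le\mu m$, where $0<\mu<1$. The placement does not depend on the data. Up to $s<N$ workers may straggle in each epoch. The \emph{strength} of the placement is the largest $k$ such that every set of at most $k$ blocks is stored together at $s+1$ or more workers.

Gradient coding requires strength at least one. In the cyclic placement of \cite{TLDK,FD}, $m=N$ and each worker holds $S+1$ consecutive blocks. If $s\le S$ and $S+1\le N/2$, its strength is exactly one, because opposite blocks are never stored together.

\subsection{Jobs and schedules}
To cover delays and partial work, we define a \emph{schedule} as a finite partially ordered set of jobs. Job $\tau$ has access to a set $B_\tau$ of blocks and emits a bit string of fixed length. This string is an arbitrary function of those blocks, of the messages of all jobs $\tau'\prec\tau$, and of shared random bits. The master node computes $\hat x$ from all messages and the random bits. A choice of these functions is a \emph{protocol}, and $b$ denotes its total number of bits.

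With synchronous epochs there is one job per worker and epoch, preceded by all jobs of earlier epochs. A failure deletes a job, and a late message removes order relations. A worker that gets through only some of its blocks in the allotted time has a smaller set $B_\tau$. Any state that a job needs and cannot recompute is counted as part of an earlier message.

A word $i_1i_2\cdots i_\ell$ over $[m]$ is \emph{executable} if it can be cut into consecutive, possibly empty, pieces and assigned in order to a chain of jobs $\tau_1\prec\tau_2\prec\cdots$, so that each job has access to every letter of its piece. The \emph{depth} $D$ of the schedule is the largest integer such that all words of length $D$ are executable. It is finite unless some job has access to all blocks.

\subsection{Combining at the master node}
Consider $R$ synchronous epochs and a placement of strength $k\ge1$. For each nonempty $J\subseteq[m]$ with $|J|\le k$, choose a set $\Gamma_J$ of $s+1$ workers that store $J$, and let
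\begin{equation}\label{eq:phi}
\varphi_J(z)=\prod_{v\in[N]\setminus\Gamma_J}(1-z/v).
\end{equation}
The code is given in Algorithms~\ref{alg:master} and~\ref{alg:worker}, with step sizes specified in Section~\ref{sec:prelim}. As in \cite{FD}, workers take local steps and the master node forms a linear combination. Here the weights have both signs, and they cancel the bias of the local steps exactly.

\begin{algorithm}
\caption{$\mathrm{Master}$}\label{alg:master}
\begin{algorithmic}[1]
\STATE Set $x_0=0$.
\FOR{$r=1,\dots,R$}
\STATE Call $\mathrm{Worker}(v,r,x_{r-1})$ for all $v$ in parallel.
\STATE From any $N-s$ replies $Y_v$, interpolate the polynomial $Y(z)$ of degree below $N-s$ with $Y(v)=Y_v$.
\STATE Set $x_r=x_{r-1}-Y(0)$.
\ENDFOR
\STATE \textbf{Return} $x_R$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{$\mathrm{Worker}(v,r,x)$}\label{alg:worker}
\begin{algorithmic}[1]
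\FORALL{$I\subseteq B_v$ with $|I|\le k$}
\STATE Set $x'=x$.
\FOR{$j=(r-1)k+1,\dots,rk$}
\STATE $x'\leftarrow x'-\eta_j\sum_{i\in I}(H_ix'-h_i)$.
\ENDFOR
\STATE Set $\Delta_I=x-x'$.
\ENDFOR
\STATE For $J$ with $v\in\Gamma_J$, set $G_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\Delta_I$.
\STATE \textbf{Return} $Y_v=\sum_{J:\,v\in\Gamma_J}\varphi_J(v)G_J$.
\end{algorithmic}
\end{algorithm}

\subsection{Comparison to existing methods}
The polynomials \eqref{eq:phi} are those of Reed--Solomon gradient codes \cite{HASH,JM}, applied to sets of blocks instead of single blocks. Block designs were used in \cite{KKR} for a different purpose, the approximation of one gradient. The projective placement below is a classical covering design \cite{GKP}.

Spending storage to merge iterations is also an established idea. Communication-avoiding methods do so for sparse matrices \cite{DHMY}. The closest scheme is that of Haddadpour et al.\ \cite{HYCCG}. It stores coded pieces of an explicit iteration matrix and merges iterations using a number of workers exponential in the number merged. We use uncoded data blocks, treat every placement and schedule, and prove that no protocol does better.

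Our bounds are worst-case over the data. When the blocks are statistically similar, or are each much smoother than their sum, preconditioning and variance reduction give a separate gain \cite{SSZ,LLMY}.

\section{Convergence analysis}

We first find the optimal error of an arbitrary schedule. We then specialize to synchronous epochs and optimize the placement. In all limits $d\to\infty$ while $\kappa$ and the schedule are fixed.

\subsection{Preliminaries}\label{sec:prelim}
Let $T_D$ be the Chebyshev polynomial of degree $D$, and define
\[
\epsilon_D=\frac1{T_D\!\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad
P_D(\lambda)=\epsilon_D\,T_D\!\left(\tfrac{\kappa+1-2\lambda}{\kappa-1}\right).
\]
Then $P_D(0)=1$ and $|P_D|\le\epsilon_D$ on $[1,\kappa]$. Since $\|Ax^*\|\le1$,
\begin{equation}\label{eq:cheb}
\hat x=x^*-P_D(H)x^*\ \Longrightarrow\ F(\hat x)-F(x^*)\le\epsilon_D^2 .
\end{equation}
The step sizes $\eta_1,\dots,\eta_{kR}$ in Algorithm~\ref{alg:worker} are the reciprocals of the roots of $P_{kR}$.

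\subsection{Optimal error of a schedule}
Let $\mathcal E(d,b)$ be the infimum, over protocols with at most $b$ bits, of the worst expected error over admissible instances.

\begin{theorem}\label{thm:depth}
Consider any schedule of depth $1\le D<\infty$. If $b/(d\log d)\to\infty$ and $b=o(d^{1+1/D})$, then
\begin{equation}
\lim_{d\to\infty}\mathcal E(d,b)=\epsilon_D^2 .
\end{equation}
The lower bound needs only the second condition on $b$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:depth}.

The theorem gives the worth of a straggler's late or partial work. That work lowers the limiting error exactly when it increases the depth. The protocol that attains the bound needs no advance knowledge of the schedule beyond a cap on $D$, but it sends a number of vectors exponential in that cap. For synchronous epochs one vector is enough.

\subsection{Synchronous epochs with stragglers}
\begin{theorem}\label{thm:code}
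Let the placement have strength $k\ge1$.

(a) For any choice of at most $s$ stragglers in each epoch, Algorithm~\ref{alg:master} has error at most $\epsilon_{kR}^2$. With messages rounded to $O(d\log d)$ bits, the error is at most $\epsilon_{kR}^2+o(1)$.

(b) There is a set of at most $s$ permanent stragglers under which every $R$-epoch protocol with $o(d^{1+1/(kR)})$ bits has worst-case error at least $\epsilon_{kR}^2-o(1)$.
\end{theorem}
\emph{Proof:} (a) In a given epoch, define the polynomial $p$ of degree $k-1$ by $1-\lambda p(\lambda)=\prod_j(1-\eta_j\lambda)$, the product running over the $k$ steps of that epoch. For any $I\subseteq[m]$, the displacement after these steps is
\[
\Delta_I=p\Big(\sum_{i\in I}H_i\Big)\sum_{i\in I}(H_ix-h_i).
\]
Expanding gives one term $H_{i_\ell}\cdots H_{i_2}(H_{i_1}x-h_{i_1})$ for each word of length $1\le\ell\le k$ over $I$, with a coefficient that depends only on $\ell$. By inclusion--exclusion, $G_J$ is the sum of the terms whose set of letters is exactly $J$. Hence $\sum_{1\le|J|\le k}G_J=\Delta_{[m]}$.

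Each $\varphi_J$ has degree $N-s-1$, equals one at zero, and vanishes at the workers outside $\Gamma_J$. The master node therefore recovers $Y(z)=\sum_J\varphi_J(z)G_J$, and $Y(0)=\Delta_{[m]}$. So every epoch performs $k$ exact full-gradient steps. It follows that $x_R=x^*-P_{kR}(H)x^*$, and \eqref{eq:cheb} applies. All vectors and linear maps involved have norms bounded independently of $d$. Rounding each coordinate to precision $1/d$ thus changes $x_R$ by $O(d^{-1/2})$.

(b) Some set $J$ of $k+1$ blocks is stored together at no more than $s$ workers. Let those workers straggle in every epoch. In the word that cycles through $J$, any $k+1$ consecutive letters contain all of $J$, so each epoch executes at most $k$ letters. Every set of $k$ blocks still has a holder. The depth is therefore $kR$, and Theorem~\ref{thm:depth} applies. \done

\subsection{Optimal placement}
\begin{theorem}\label{thm:storage}
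(a) Every placement of strength $k$ satisfies $N\mu^k\ge s+1$, so $k$ is at most \eqref{eq:law}.

(b) Let $q$ be a prime power, $\mu=1/q$ and $N=1+q+\dots+q^{\ell-1}$ with $\ell\ge2$. There is one placement, with $m=N$, whose strength equals \eqref{eq:law} for every $s<N$.
\end{theorem}
\emph{Proof:} (a) Draw $k$ blocks independently and uniformly. At least $s+1$ workers store all of them, while the expected number of such workers is $\sum_v(|B_v|/m)^k\le N\mu^k$.

(b) Index the blocks by the one-dimensional subspaces of $\mathbb F_q^\ell$ and the workers by its hyperplanes. Each worker stores the $(N-1)/q$ blocks that it contains. Any $k<\ell$ blocks span a subspace of dimension at most $k$. They therefore lie in at least $1+q+\dots+q^{\ell-k-1}=\lfloor N/q^k\rfloor$ hyperplanes. So the strength is at least $k$ whenever $(s+1)q^k\le N$, and (a) gives the reverse inequality. \done

For other $N>q$, using the largest $N'\le N$ of the above form loses at most one unit of strength, since $N'\ge N/q$. For large $\kappa$, reaching $\|A(\hat x-x^*)\|\le\varepsilon$ with small $\varepsilon$ takes about $\sqrt\kappa\ln(2/\varepsilon)/(2k)$ epochs.

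\section{Numerical Example}
Take $N=m=31$ with $15$ blocks per worker, $\kappa=10^4$ and $\varepsilon=10^{-6}$. The smallest $D$ with $\epsilon_D\le\varepsilon$ is $726$. Table~\ref{tbl} lists $\lceil726/k\rceil$ for the cyclic placement and for the projective placement with $q=2$. These values come from the formulas above and not from experiments. Both placements keep $15$ copies of every block and tolerate $14$ stragglers, yet their speeds differ by up to a factor of four.

\begin{table}[h]
\centering
\caption{Epochs needed for $\kappa=10^4$ and $\varepsilon=10^{-6}$}\label{tbl}
\begin{tabular}{lcccc}
\toprule
Stragglers $s$ & $0$ & $1$--$2$ & $3$--$6$ & $7$--$14$\\
\midrule
Cyclic placement & 726 & 726 & 726 & 726\\
Projective placement & 182 & 242 & 363 & 726\\
\bottomrule
\end{tabular}
\end{table}

\section{General Convex Losses}
Now let block $i$ be an arbitrary differentiable convex function $f_i:\R^d\to\R$, known completely to the workers that store it. We assume that $F=\sum_if_i$ is $1$-strongly convex with $\kappa$-Lipschitz gradient. Theorem~\ref{thm:code} relied on expanding $k$ steps into terms that each involve at most $k$ blocks. The next theorem shows that nothing can replace this expansion in general.

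\begin{theorem}\label{thm:convex}
Fix any placement with storage fraction $\mu<1$, any $R\ge1$, and $\kappa$ such that
\[
\theta:=\frac{9}{(1-\mu)\sqrt\kappa}\le\frac12 .
\]
There is $c=c(N,m,R,\kappa,\mu)>0$ such that the following holds for all large $d$, even without stragglers. For every $R$-epoch protocol with at most $e^{cd}$ bits there is an instance with $x^*\ne0$ and
\begin{equation}
E\|\hat x-x^*\|^2\ge\frac{(1-\theta)^{2R}}{128}\,\|x^*\|^2 .
\end{equation}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:convex}.

Reducing the squared distance by a factor $\varepsilon$ therefore takes at least $\frac1{36}(1-\mu)\sqrt\kappa\ln\frac1{128\varepsilon}$ epochs. Restarted accelerated gradient descent \cite{Nes} with an ordinary gradient code takes $O(\sqrt\kappa\ln(1/\varepsilon))$. That method is thus optimal up to a constant whenever $\mu$ is bounded away from one and every block has $s+1$ copies.

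\section{Conclusion}
For least squares, the value of redundancy is set by which blocks are stored together. Its exact measure is the depth of the schedule, and the best placements give the speedup \eqref{eq:law}. For general smooth strongly convex losses, redundancy gives robustness but at most a constant-factor worst-case speedup, unless a worker holds nearly all the data.

Three limitations remain. We count epochs and not local work, and Algorithm~\ref{alg:worker} treats all subsets of up to $k$ stored blocks. Both converses need a dimension at least exponential in the number of epochs. Finally, messages may be coded arbitrarily, but the stored blocks are uncoded. We do not know whether \eqref{eq:law} also limits workers that store linear combinations of blocks.

\appendices

\section{A Branching Lemma}\label{app:branch}
Both converses rest on one lemma. It is an entropy form of the copying arguments of Viola and Wigderson \cite{VW} and Babai et al.\ \cite{BGKL}. A message that does not depend on some input serves many copies of that input at once, so it carries little information per copy.

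For random variables $X,W$ and a law $\nu$, let $\KL(X|W\,\|\,\nu)$ be the expected relative entropy, in nats, of the law of $X$ given $W$ with respect to $\nu$. The Donsker--Varadhan inequality gives, for bounded $G$,
\begin{equation}\label{eq:DV}
E\,G(X,W)\le \KL(X|W\,\|\,\nu)+E\ln\!\int\! e^{G(x,W)}d\nu(x).
\end{equation}

Let $X_1,\dots,X_L$ be independent inputs with laws $\nu_1,\dots,\nu_L$ on finite sets or compact matrix groups. Partition $[L-1]$ into consecutive intervals, called windows. A \emph{staged protocol} is deterministic and has one stage per window. Each message $M$ has a fixed length of $b(M)$ bits. It is a function of the messages of earlier stages and of all inputs except $X_{i(M)}$, where $i(M)$ lies in the window of its stage. The output $Z$ is a function of the messages and of $X_1,\dots,X_{L-1}$.

Fix positive integers $t_1,\dots,t_{L-1}$, and set
\[
\Pi_j=t_1\cdots t_j,\qquad \beta_j=\sum_M b(M)/t_{i(M)},
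\]
where the sum is over messages whose window is contained in $[j]$. Thus $\Pi_0=1$ and $\beta_0=0$. A \emph{branch} is a tuple $\pi\in[t_1]\times\dots\times[t_{L-1}]$.

\begin{lemma}\label{lem:branch}
There are random variables $X_j^1,\dots,X_j^{t_j}$ for $j<L$, $X_L$, and $W_0,\dots,W_{L-1}$, where $W_j$ determines $W_{j-1}$ and the copies of $X_1,\dots,X_j$, with the following properties. For every branch $\pi$, the tuple $(X_1^{\pi_1},\dots,X_{L-1}^{\pi_{L-1}},X_L)$ has the original product law, and the output $Z^\pi$ on it is a function of $W_{L-1}$. Moreover,
\begin{align}
\KL\big(X_j^1,\dots,X_j^{t_j}\,|\,W_{j-1}\,\|\,\nu_j^{\otimes t_j}\big)&\le\Pi_j\beta_{j-1},\label{eq:copies}\\
\KL\big(X_L\,|\,W_{L-1}\,\|\,\nu_L\big)&\le\Pi_{L-1}\beta_{L-1}.\label{eq:last}
\end{align}
\end{lemma}
\emph{Proof:} Write $X_{>j}=(X_{j+1},\dots,X_L)$. We construct $(W_j,X_{>j})$ inductively, starting from a constant $W_0$, so that:
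\begin{enumerate}
\item for all $\pi_1,\dots,\pi_j$, the tuple $(X_1^{\pi_1},\dots,X_j^{\pi_j},X_{>j})$ has the product law;
\item for each window ending at some $j'\le j$, the messages of its stage on that tuple are recorded in $W_j$, in an entry indexed by $\pi_1,\dots,\pi_{j'}$ only;
\item $I(W_j;X_{>j})\le\Pi_j\beta_j$.
\end{enumerate}
At step $j$, draw $X_j^1,\dots,X_j^{t_j}$ independently from the conditional law of $X_j$ given $(W_{j-1},X_{>j})$. Let $W'$ consist of $W_{j-1}$ and these copies. Each triple $(W_{j-1},X_j^a,X_{>j})$ has the law of $(W_{j-1},X_j,X_{>j})$. So 1) holds, and so does 2) for the windows already completed.

Consider the relative entropy of $(X_j^1,\dots,X_j^{t_j},X_{>j})$ given $W_{j-1}$, with respect to the product law. By the chain rule with $X_{>j}$ first, it equals
\[
I(W_{j-1};X_{>j})+t_j\,I(W_{j-1};X_j\,|\,X_{>j}).
\]
This is at most $t_jI(W_{j-1};X_{>j-1})\le\Pi_j\beta_{j-1}$. By the chain rule with the copies first, the same quantity is the left side of \eqref{eq:copies} plus $I(W';X_{>j})$. Both terms are therefore at most $\Pi_j\beta_{j-1}$.

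If $j$ does not end a window, set $W_j=W'$. Otherwise, append to $W'$ the messages of this stage for all $\pi_1,\dots,\pi_j$. By 2), the earlier messages do not depend on the indices in the current window. Hence $M$ does not depend on $\pi_{i(M)}$, and recording it takes $b(M)\Pi_j/t_{i(M)}$ bits. The mutual information grows by at most $\Pi_j(\beta_j-\beta_{j-1})$, which proves 3). At $j=L-1$, property 3) is \eqref{eq:last}, and 2) shows that $W_{L-1}$ determines every $Z^\pi$. \done

\section{Proof of Theorem \ref{thm:depth}}\label{app:depth}

\subsection{Achievability}
For a word $w=i_1\cdots i_\ell$, let $g_w=H_{i_\ell}\cdots H_{i_2}h_{i_1}$. Job $\tau$ sends $g_w$ for every nonempty word of length at most $D$ that is executable by a chain ending at $\tau$. It computes $g_w$ from its own blocks and, if needed, a vector sent by a predecessor.

Prefixes of executable words are executable, so the master node receives $g_w$ for all words of length at most $D$. Summing over the words of length $\ell$ gives $H^{\ell-1}h$. The vector $\hat x$ in \eqref{eq:cheb} is a fixed linear combination of $h,Hh,\dots,H^{D-1}h$. We have $\|H_i\|\le\kappa$ and $\|h_i\|\le\sqrt\kappa$, and the number of vectors does not depend on $d$. Rounding to precision $1/d$ thus uses $O(d\log d)$ bits and changes $\hat x$ by $O(d^{-1/2})$.

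\subsection{The hard instance}
Let $L=D+1$. We start from the classical fact that the Chebyshev bound is sharp \cite{Gre}, in the form we need.

\begin{lemma}\label{lem:scalar}
There is a lower bidiagonal $C\in\R^{L\times L}$, with the eigenvalues of $C^TC$ in $[1,\kappa]$, and a unit vector $u$ orthogonal to the first $D$ columns of $C$, such that $\langle u,e_1\rangle\ge\epsilon_D$.
\end{lemma}
\emph{Proof:} Let $1=\lambda_0<\dots<\lambda_D=\kappa$ be the points where $P_D(\lambda_i)=(-1)^i\epsilon_D$, and let $l_i$ be their Lagrange polynomials. The sign of $l_i(0)$ is $(-1)^i$. Interpolating $P_D$ at zero shows that the positive weights $w_i=\epsilon_D|l_i(0)|$ sum to one. For any polynomial $p$ of degree at most $D$ with $p(0)=1$,
\begin{equation}\label{eq:sharp}
\epsilon_D\le\sum_iw_i|p(\lambda_i)|\le\Big(\sum_iw_i\,p(\lambda_i)^2\Big)^{1/2}.
\end{equation}
The Lanczos process for $\mathrm{diag}(\lambda_i)$, started at $(\sqrt{w_i})_i$, gives a symmetric tridiagonal matrix $\Theta$ with eigenvalues $\lambda_i$ and nonzero off-diagonal entries. The right side of \eqref{eq:sharp} is $\|p(\Theta)e_1\|$.

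Let $\Theta=CC^T$ be the Cholesky factorization, so that $C$ is lower bidiagonal. Since $C^T$ is upper triangular, the first $D$ columns of $C$ and of $\Theta$ span the same hyperplane. This hyperplane is $\mathrm{span}(\Theta e_1,\dots,\Theta^De_1)$. By \eqref{eq:sharp}, its distance from $e_1$ is at least $\epsilon_D$. Take $u$ to be its suitably oriented unit normal. \done

Fix a word $i_1\cdots i_L$ that is not executable. Let $n=\lfloor d/L\rfloor$, and let $U_1,\dots,U_L$ be independent Haar matrices in $SO(n)$. Fix a unit vector $v_0\in\R^n$ and put $v_j=U_jv_{j-1}$. For $x=(x_1,\dots,x_L)$ with $x_j\in\R^n$, define
\[
F(x)=\|C_{11}x_1-v_1\|^2+\sum_{j=2}^L\|C_{jj}x_j+C_{j,j-1}U_jx_{j-1}\|^2 .
\]
The $j$-th term depends only on $U_j$, and we put its rows in block $i_j$. We give the remaining $d-Ln$ coordinates identity rows with zero labels, and pad the blocks with zero rows.

Up to these extra rows and block-diagonal rotations on both sides, $A$ is $C\otimes I_n$. So the instance is admissible, $F(x^*)=0$ and $\|x^*\|\le1$. We bound the average error on this random instance, and may therefore assume that the protocol is deterministic. We may also assume $\|\hat x\|\le2$, since otherwise $F(\hat x)\ge1=F(0)$.

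Let $\xi_j=\langle\hat x_j,v_j\rangle$. Projecting the $j$-th residual on $v_j$ gives
\[
\sqrt{F(\hat x)}\ge\|e_1-C\xi\|\ge\langle u,e_1\rangle-\langle u,Ce_L\rangle\,\xi_L ,
\]
and hence
\begin{equation}\label{eq:reduce}
\sqrt{E F(\hat x)}\ge\epsilon_D-\sqrt\kappa\,|E\langle\hat x_L,v_L\rangle| .
\end{equation}
It remains to show that the last expectation tends to zero.

\subsection{Reduction to a staged protocol}
For a job $\tau$, let $p(\tau)$ be the length of the longest prefix of $i_1\cdots i_L$ that is executable by a chain ending at $\tau$. Then $p(\tau)\le D$. By maximality $i_{p(\tau)+1}\notin B_\tau$, so the blocks of $\tau$ do not involve $U_{p(\tau)+1}$. Since pieces may be empty, $\tau'\prec\tau$ implies $p(\tau')\le p(\tau)$.

For $j\le D$, let $M_j$ be the concatenation of the messages of all jobs with $p(\tau)=j-1$. Running these jobs in an order compatible with $\prec$ shows that $M_j$ is a function of $M_1,\dots,M_{j-1}$ and of the inputs other than $U_j$. Likewise, the messages of the jobs with $p(\tau)=D$ are functions of $M_1,\dots,M_D$ and $U_1,\dots,U_D$, and hence so is $\hat x$.

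This is a staged protocol with inputs $U_j$ and windows of size one. We take its output to be $Z=\pm\hat x_L/2$, with the fixed sign for which $E\langle Z,v_L\rangle\ge0$. Note that $\|Z\|\le1$.

\subsection{The last vector cannot be predicted}
We use concentration on $SO(n)$ \cite[Ch.~5]{Mec}. There is an absolute constant $c_0$ such that, for $n\ge3$, any $t$, and any $G$ on $SO(n)^t$ that is $1$-Lipschitz in the Frobenius norm, Haar measure satisfies $\ln Ee^{\lambda(G-EG)}\le c_0\lambda^2/n$ for all $\lambda$. Apply \eqref{eq:DV} to $\lambda G$ and optimize $\lambda>0$. If $G(\cdot,W)$ is $1$-Lipschitz and $\nu$ is Haar measure, this gives
\begin{equation}\label{eq:conc}
E\,G(X,W)\le E\!\int\! G\,d\nu+2\sqrt{c_0\KL(X|W\|\nu)/n}.
\end{equation}

Apply Lemma~\ref{lem:branch} with all $t_j=t$, where $t^D\le n$. Then $\Pi_j=t^j$ and $\beta_j\le b/t$. Let $Y_j$ be the $n\times t^j$ matrix whose columns are the values of $v_j$ along the branches:
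\[
Y_0=v_0,\qquad Y_j=[\,U_j^1Y_{j-1},\dots,U_j^tY_{j-1}\,].
\]
We approximate $Y_j$ by a matrix $V_j$ with orthonormal columns that is a function of $W_j$. Let $V_0=v_0$, and let $V_j$ be a nearest matrix with orthonormal columns to
\[
\tilde V_j=[\,U_j^1V_{j-1},\dots,U_j^tV_{j-1}\,].
\]
Given $W_{j-1}$, the distance $G=\|\tilde V_j-V_j\|_F$ is a $1$-Lipschitz function of $(U_j^1,\dots,U_j^t)$. If $\sigma_i$ are the singular values of $\tilde V_j$, then
\[
G^2=\sum_i(\sigma_i-1)^2\le\|\tilde V_j^T\tilde V_j-I\|_F^2 .
\]
The diagonal blocks of $\tilde V_j^T\tilde V_j-I$ vanish. Under Haar measure every other entry has second moment $1/n$. Hence $\int G\,d\nu\le t^j/\sqrt n$. By \eqref{eq:copies} and \eqref{eq:conc},
\[
t^{-j/2}E\,G\le\sqrt{t^D/n}+\gamma,\qquad \gamma:=2\sqrt{c_0b/(tn)} .
\]
Also $\|Y_j-\tilde V_j\|_F=\sqrt t\,\|Y_{j-1}-V_{j-1}\|_F$. By the triangle inequality and induction,
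\begin{equation}\label{eq:frame}
t^{-D/2}E\|Y_D-V_D\|_F\le D\big(\sqrt{t^D/n}+\gamma\big).
\end{equation}

Let $\mathbf Z$ have the columns $Z^\pi$. It is a function of $W_D$, and $\|\mathbf Z\|_F\le t^{D/2}$. Every branch has the original law, so
\[
E\langle Z,v_L\rangle=t^{-D}E\,\tr(\mathbf Z^TU_LY_D).
\]
Replacing $Y_D$ by $V_D$ changes this by at most the right side of \eqref{eq:frame}. The map $U\mapsto t^{-D/2}\tr(\mathbf Z^TUV_D)$ is $1$-Lipschitz with Haar mean zero. So \eqref{eq:last} and \eqref{eq:conc} give $t^{-D}E\,\tr(\mathbf Z^TU_LV_D)\le\gamma$. Altogether,
\[
|E\langle\hat x_L,v_L\rangle|\le 2D\sqrt{t^D/n}+2(D+1)\gamma .
\]
Take $t=\lceil (b/n)^{1/2}n^{1/(2D)}\rceil$, assuming $b\ge1$. Since $b=o(n^{1+1/D})$, both $t^D/n$ and $b/(tn)$ tend to zero. With \eqref{eq:reduce}, this proves the theorem. \done

\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}
We hide a path in a tree. Each pointer is split among the blocks by replicated secret sharing \cite{ISN}, so that no worker can read it. Convex penalties then force the minimizer to reassemble the shares and follow the path. As in \cite{WS}, the penalties have flat regions that absorb small correlations.

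\subsection{The instance}
Put $\bar\mu=1-\mu$ and $\omega=\bar\mu\theta=9/\sqrt\kappa\le1/2$, and let
\[
\Lambda=24/\omega^2,\qquad\delta=\omega/12,\qquad K=R+\lceil1/\theta\rceil .
\]
The nodes of the tree are the strings of length at most $K$ over the alphabet $[Q]^N$, where $Q$ is chosen below. For each internal node $u$, draw $\rho(u)=(\rho_1(u),\dots,\rho_N(u))\in[Q]^N$ independently and uniformly. The hidden path starts at the root $u_0$ and continues with $u_j=(u_{j-1},\rho(u_{j-1}))$.

The share of a symbol $w\in[Q]^N$ for block $i$ is $\sigma_i(w)=(w_v:\ i\notin B_v)$. The shares in the blocks of worker $v$ do not involve $w_v$. Two symbols that differ in coordinate $v$ can have equal shares only for $i\in B_v$. So distinct symbols agree in at most $\mu m$ shares.

Fix unit vectors in $\R^n$, one $\phi_u$ for each node and one $\psi_{u,i,\sigma}$ for each internal node, block and share, with all pairwise inner products at most $\delta$ in absolute value. Their number is at most $\mathcal N=(m+1)(K+1)Q^{NK}$. Normalized random sign vectors and Hoeffding's inequality show that they exist if
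\begin{equation}\label{eq:dim}
n\ge4\delta^{-2}\ln\mathcal N .
\end{equation}
For a node $(u,w)$, define the unit vector
\[
\zeta_{(u,w)}=m^{-1/2}\big(\psi_{u,i,\sigma_i(w)}\big)_{i\in[m]}\in\R^{mn}.
\]
Two such vectors have inner product at most $\mu+\delta$ for distinct siblings, and at most $\delta$ for nodes with different parents.

Let $a_j=(1-\theta)^j$, and let $c_j=(1-\omega/2)a_{j-1}$ for $j\in[K]$. Then
\begin{equation}\label{eq:gaps}
a_{j-1}-c_j=c_j-\mu a_{j-1}-\bar\mu a_j=\omega a_{j-1}/2 .
\end{equation}
With $c_{K+1}=g_{K+1}=p_{K+1}=0$, define positive numbers $g_j,p_j$ for $j\in[K]$ by
\begin{equation}\label{eq:forces}
\bar\mu g_j=\bar\mu g_{j+1}+a_j+c_{j+1},\qquad p_j=g_j+c_j .
\end{equation}
Summing a geometric series gives $g_j\le2a_j/\omega$. Hence $g_j/\Lambda\le p_j/\Lambda\le\omega a_{j-1}/8$. The offsets
\begin{align*}
\alpha_j&=\omega a_{j-1}/2-2p_j/\Lambda,\\
\alpha'_j&=\omega a_{j-1}/2-(1+\mu^2+\bar\mu^2)g_j/\Lambda
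\end{align*}
are therefore both at least $\omega a_{j-1}/4=3\delta a_{j-1}$.

Let $\mathcal P_{j,i}$ be the set of $(x,z)\in\R^n\times\R^n$ such that, for all nodes $u$ of depth $j-1$,
\begin{equation}\label{eq:P}
\langle\phi_u,x\rangle-\langle\psi_{u,i,\sigma_i(\rho(u))},z\rangle\le\alpha_j .
\end{equation}
Let $\mathcal Q_j$ be the set of $(x,z,x')\in\R^n\times\R^{mn}\times\R^n$ such that, for all nodes $(u,w)$ of depth $j$,
\begin{equation}\label{eq:Q}
\langle\zeta_{(u,w)},z\rangle-\mu\langle\phi_u,x\rangle-\bar\mu\langle\phi_{(u,w)},x'\rangle\le\alpha'_j .
\end{equation}
These are polyhedra, and $\mathcal Q_j$ does not depend on $\rho$.

The optimization variable $\mathbf x$ consists of $x_j\in\R^n$ and $z_j=(z_{j,1},\dots,z_{j,m})\in\R^{mn}$ for $j\in[K]$. Any remaining coordinates enter only through $\|\mathbf x\|^2$. With the constant $x_0=\phi_{u_0}$, let
\begin{align*}
f_0&=\frac12\|\mathbf x\|^2+\frac\Lambda2\sum_{j=1}^K\dist^2\big((x_{j-1},z_j,x_j),\mathcal Q_j\big),\\
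f_i&=\frac{f_0}m+\frac\Lambda{2m}\sum_{j=1}^K\dist^2\big((x_{j-1},\sqrt m\,z_{j,i}),\mathcal P_{j,i}\big),
\end{align*}
and $F=\sum_{i=1}^mf_i$. Half the squared distance to a closed convex set is convex with $1$-Lipschitz gradient. So each $f_i$ is convex, and $F$ is $1$-strongly convex. Its gradient has Lipschitz constant at most $1+2\Lambda+\Lambda=1+8\kappa/9\le\kappa$. The functions held by worker $v$ do not depend on $\rho_v$.

\subsection{The minimizer}
We claim that the minimizer $\mathbf x^*$ is given by
\begin{equation}\label{eq:min}
x_j^*=a_j\phi_{u_j},\qquad z_j^*=c_j\zeta_{u_j},
\end{equation}
with all remaining coordinates zero. To check this, we find the projections onto the polyhedra at this point.

For $\mathcal P_{j,i}$, subtract $p_j/\Lambda$ times the normal vector of constraint \eqref{eq:P} for $u=u_{j-1}$. By \eqref{eq:gaps}, the resulting point meets that constraint with equality. Its two components are multiples of the two unit vectors in that constraint, with coefficients in $[0,a_{j-1}]$. For any other $u$, the left side of \eqref{eq:P} is thus at most $2\delta a_{j-1}\le\alpha_j$. The point is feasible, and hence it is the projection.

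For $\mathcal Q_j$, subtract $g_j/\Lambda$ times the normal vector of constraint \eqref{eq:Q} for the node $u_j$. Again that constraint becomes an equality. The resulting point is $(a'\phi_{u_{j-1}},c'\zeta_{u_j},a''\phi_{u_j})$, where
\[
0\le c'\le a_{j-1}\le a'\le2a_{j-1},\qquad 0\le a''\le2a_{j-1}.
\]
For a sibling of $u_j$, the left side of \eqref{eq:Q} is at most $(\mu+\delta)c'-\mu a'+\delta a''\le3\delta a_{j-1}$. For any other node it is at most $\delta(c'+\mu a'+\bar\mu a'')\le3\delta a_{j-1}$. So this point is also the projection.

The gradient of $\frac12\dist^2$ is the point minus its projection. Therefore, at \eqref{eq:min},
\begin{align*}
\nabla_{x_j}F&=(a_j+p_{j+1}-\mu g_{j+1}-\bar\mu g_j)\,\phi_{u_j},\\
\nabla_{z_j}F&=(c_j-p_j+g_j)\,\zeta_{u_j}.
\end{align*}
Both vanish by \eqref{eq:forces}, which proves the claim.

\subsection{The path cannot be followed faster}
We show that, for suitable $Q$, no $R$-epoch protocol with $b\ge2$ bits outputs $\rho_1(u_R)$ with probability above $1/2$. We may assume that the protocol is deterministic.

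It is then a staged protocol. Window $r\in[R]$ consists of $N$ inputs, namely the tables $(\rho_v(u))_u$ over the nodes $u$ of depth $r-1$, one for each $v$. The last input consists of all deeper tables. The message of worker $v$ in epoch $r$ does not depend on the $v$-th input of window $r$.

Let $\gamma=1/(4NR+4)$. Apply Lemma~\ref{lem:branch} with $t(r)$ copies of each input in window $r$, where
\[
t(R)=\lceil b/\gamma\rceil,\qquad t(r-1)=\lceil b/\gamma\rceil\,t(r)^N ,
\]
and take $Q=\lceil2t(1)^2/\gamma\rceil$. Let $\mathcal U_r$ be the set of nodes of depth $r$ that lie on the hidden path of some branch. It is a function of $W_{rN}$, and $|\mathcal U_r|\le\Pi_{rN}$.

Fix an input of window $r$. Call $u\in\mathcal U_{r-1}$ \emph{spoiled} by this input if two of its copies agree at $u$. For independent uniform copies, these events are independent over $u$, each with probability at most $t(r)^2/Q$. If $G$ counts the spoiled nodes, the last term in \eqref{eq:DV} is therefore at most
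\[
(e-1)\,\Pi_{(r-1)N}\,t(r)^2/Q\le\gamma\,\Pi_{(r-1)N}.
\]
By \eqref{eq:copies}, the relative entropy term is zero for $r=1$. For $r>1$ it is at most
\[
\Pi_{(r-1)N}\,t(r)^N\,b/t(r-1)\le\gamma\,\Pi_{(r-1)N}.
\]
So $E\,G\le2\gamma\,\Pi_{(r-1)N}$. A node that is spoiled by none of the $N$ inputs has $t(r)^N$ distinct children in $\mathcal U_r$. By induction,
\[
E|\mathcal U_R|\ge(1-2\gamma NR)\,\Pi_{RN}.
\]

For each $u\in\mathcal U_R$, select the first branch $\pi$ that reaches $u$. Now let $G$ count the nodes $u\in\mathcal U_R$ for which $Z^\pi=\rho_1(u)$. The selected branches and their outputs are functions of $W_{RN}$. By \eqref{eq:DV} and \eqref{eq:last},
\[
E\,G\le\Pi_{RN}\big(b/t(R)+2/Q\big)\le2\gamma\,\Pi_{RN}.
\]
The success probability equals the expected fraction of branches with a correct output. Counting all unselected branches as correct, it is at most $2\gamma NR+2\gamma=1/2$.

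\subsection{Completing the proof}
For fixed $N$ and $R$ we have $\ln Q=O(\ln b)$. So \eqref{eq:dim} holds with $n=\lfloor d/(K(m+1))\rfloor$ when $b\le e^{cd}$, $c$ is small enough and $d$ is large.

Fix $R<j\le K$. Distinct vectors $\phi_u$ are at distance at least one. If $\|\hat x_j-x_j^*\|<a_j/2$, then rounding $\hat x_j/a_j$ to the nearest $\phi_u$ recovers $u_j$, and with it $\rho_1(u_R)$. This happens with probability at most $1/2$, so $E\|\hat x_j-x_j^*\|^2\ge a_j^2/8$.

Let $\Sigma=\sum_{j\ge0}a_j^2$. The norm of $\mathbf x^*$ does not depend on $\rho$, and $\|\mathbf x^*\|^2\le2\Sigma$. Since $\theta\le1/2$ and $(1-\theta)^{2(K-R)}\le1/2$,
\[
E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge\frac{(1-\theta)^{2R+2}}{16}\,\Sigma\ge\frac{(1-\theta)^{2R}}{128}\|\mathbf x^*\|^2 .
\]
The expectation includes the draw of $\rho$, so the bound holds for at least one instance. \done

\end{document}
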